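# Exponential Convergence of a Convex Discretization for Total Variation Regularization with Analytic Kernels on the Square and on Balls of Dimension Two to Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear inverse problems with total variation regularization have discontinuous solutions, and the known error estimates for their convex discretizations are of low algebraic order. We show that much faster convergence is possible when the forward operator has a real-analytic kernel and does not annihilate constants, as in Gaussian deblurring. On the square, and on domains with analytic boundary in dimensions $2\le d\le7$, the saddle-point formulation has a real-analytic dual solution for every datum. On the square and on balls of these dimensions, a semidefinite discretization by polynomials of degree $N$ therefore approximates the minimal energy and the fitted data with error $Ce^{-cN}$, uniformly on bounded sets of data. Once the Galerkin data are given, accuracy $\epsilon$ costs a number of arithmetic operations polynomial in $\log(1/\epsilon)$. If the operator is injective, a postprocessing step with a sufficiently small parameter also recovers the minimizer in $L^1$, and its jump set in Hausdorff distance, at an exponential rate with data-dependent constants. No source condition or nondegeneracy condition is assumed.

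**Keywords:** Linear inverse problem, Total variation, Saddle-point problem, Calibration, Semidefinite programming, Finite element, Exponential convergence

## 1 Introduction

We are concerned with recovering a function with jumps from the equation of the first kind

$$Au:=\int_\Omega\kappa(x)u(x)\,dx=g.\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is a bounded domain, and $g$ and the values of the kernel $\kappa$ lie in a real Hilbert space $H$. Gaussian deblurring is the case $H=L^2(\Omega)$, $\kappa(x)=\exp(-|\cdot-x|^2/2a^2)$. Total variation (TV) regularization [26] replaces (1.1) by

$$\min_{v\in BV(\Omega)}\Big\{E(v):=\frac12\|Av-g\|^2+\alpha\|Dv\|\Big\},\tag{1.2}$$

where $\alpha>0$ and $\|Dv\|$ is the isotropic total variation in $\Omega$. From now on, $u$ denotes a minimizer of (1.2).

Call a vector field *tangential* if its normal component vanishes on $\partial\Omega$, and let $B$ be the set of tangential fields with $|p|\le1$. Then (1.2) has the saddle-point form

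$$\inf_v\sup_{p\in B}\Big\{\frac12\|Av-g\|^2+\alpha(v,\operatorname{div}p)\Big\}.\tag{1.3}$$

A *dual solution* is a field $z\in B$ with

$$\operatorname{div}z=\eta:=\alpha^{-1}A^*(g-Au).\tag{1.4}$$

Tian and Yuan [30] discretized (1.3) with piecewise affine functions and piecewise constant fields, and solved it by linearized primal-dual methods. Following [3, 31], they proved in the plane that $E(u_h)-E(u)\le ch^{\beta/(1+\beta)}$ if $u\in\mathrm{Lip}(\beta,L^2(\Omega))$. This exponent is at most $1/2$. Their estimate for $u-u_h$ requires $A^*A$ to be strongly monotone, which fails for the Gaussian operators in their experiments.

Better rates are known for denoising, where $A=I$. Crouzeix–Raviart and Raviart–Thomas discretizations have energy error $O(h)$ if a Lipschitz dual solution exists [9, 10]. Such a solution need not exist [4]. Meshes graded towards the jump set give nearly linear $L^2$ convergence under further assumptions [4]. All these rates are algebraic and of low order, and the jumps of $u$ appear to be the obstruction.

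Our starting point is that, for a smoothing operator, a discretization that respects the constraint on $p$ is limited only by the regularity of the dual solution. This regularity is not evident. Problem (1.4) is a continuous maximal flow problem [29], and duality provides only a bounded measurable solution. The constraint $|z|\le1$ is active on whole hypersurfaces, which may be degenerate and may appear or disappear as $g$ varies.

We use the following assumptions.

**(A)** The kernel $\kappa$ extends to a bounded holomorphic map on a complex neighborhood of $\bar\Omega$, and $A1\ne0$.

**(D)** Either $\Omega$ is connected with real-analytic boundary and $2\le d\le7$, or $\Omega=(-1,1)^2$.

**(D′)** Either $\Omega$ is the unit ball and $2\le d\le7$, or $\Omega=(-1,1)^2$.

Under (A) we prove the following.

1. Under (D), there is a dual solution that is real-analytic on $\bar\Omega$, with bounds that are uniform on bounded sets of data (Theorem 3.1).
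2. Under (D′), a semidefinite discretization of degree $N$ gives $E(u)$ and $Au$ with error $Ce^{-cN}$, uniformly on such sets (Theorem 4.1). Given the Galerkin data, its cost is polynomial in $N$ (Theorem 4.2).
3. Under (D′), if $A$ is injective, then $u$ and its jump set are recovered from the discrete solution at an exponential rate (Theorem 4.4). Here the constants and the permitted range of one parameter depend on $g$.
4. On the square, Raviart–Thomas elements of index $\ell$ give energy error $O(h^{\ell+1})$ on all shape-regular meshes, for every $\ell\ge0$ (Theorem 4.5).

The discrete spaces use no information about the edges. The constants come from compactness arguments and are not explicit.

Section 2 presents the algorithms and relates them to earlier work. Section 3 constructs the analytic dual solution, and Section 4 derives the error and complexity estimates. Examples and conclusions follow in Sections 5 and 6.

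## 2 Algorithms

We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ pairing and $\mathbb P_N$ for the polynomials of total degree at most $N$. We fix an analytic function $\omega$ on $\bar\Omega$ that is positive in $\Omega$ and vanishes to first order on $\partial\Omega$ away from corners. We take $1-|x|^2$ on the ball, $(1-x_1^2)(1-x_2^2)$ on the square, and otherwise the Dirichlet solution of $-\Delta\omega=1$. In this section we assume (A) and (D′).

### 2.1 A Semidefinite Discretization

Let
$$U_N:=\mathbb P_{N-1},\qquad Z_N:=\{p\in\mathbb P_N^d:\ p\text{ is tangential}\}.$$
The closed ball is a coordinate projection of the sphere $\hat\Omega=\mathbb S^d$, and the closed square is one of the torus $\hat\Omega=\mathbb S^1\times\mathbb S^1\subset\mathbb R^4$. We regard functions on $\bar\Omega$ as functions on $\hat\Omega$.

Let $b=(b_1,\dots,b_{d_N})^T$ be a basis of the polynomials of degree at most $2N$ on $\hat\Omega$, orthonormal for the invariant probability measure. Then $d_N\le CN^d$, and rotation invariance gives $|b|^2\equiv d_N$. A *sum of squares* will mean a function $b^T\mathsf Sb$ with $\mathsf S\succeq0$. Define

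$$B_N:=\{p\in Z_N:\ 1-|p|^2\text{ is a sum of squares}\}\subset B.$$

Write $p=\mathsf Pb$. By the Schur complement, a field $p\in Z_N$ belongs to $B_N$ exactly when there is a symmetric matrix $\mathsf G$ with

$$\begin{pmatrix}\mathsf G&\mathsf P^T\\ \mathsf P&I\end{pmatrix}\succeq0,\qquad b^T\mathsf Gb\equiv1.\tag{2.1}$$

Integration gives $\operatorname{tr}\mathsf G=1$. Hence $B_N$ is compact and convex. The discrete problem is

$$\min_{v\in U_N}\Big\{E_N(v):=\frac12\|Av-g\|^2+\alpha\,\mathrm{TV}_N(v)\Big\},\qquad \mathrm{TV}_N(v):=\max_{p\in B_N}(v,\operatorname{div}p).\tag{2.2}$$

The minimum is attained by Lemma 4.1. Our estimates hold for every element of
$$\mathcal M_N:=\{v\in U_N:\ E_N(v)\le\min\nolimits_{U_N}E_N+e^{-N}\},$$
so they do not depend on the solver. One solver is the following.

> **Algorithm 1: Solution of (2.2).**
>
> **Input:** A degree $N$. Put $\gamma=e^{-2N}$.
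>
> **Dual step.** Maximize over (2.1), to accuracy $e^{-6N}$, the concave quadratic function
> $$\mathcal D(p):=\min_{v\in U_N}\Big\{\frac12\|Av-g\|^2+\frac\gamma2\|v\|_{L^2}^2+\alpha(v,\operatorname{div}p)\Big\}.\tag{2.3}$$
> **Primal step.** For the computed $p$, return the minimizer $u_N$ in (2.3).

### 2.2 Reconstruction of the Jumps

A sequence of polynomials of degree $N$ cannot converge exponentially to a function with a jump. The low-order moments of $u_N$ will nevertheless be exponentially accurate, and the next algorithm converts them into a piecewise constant function.

> **Algorithm 2: Reconstruction from $u_N$.**
>
> **Input:** $u_N\in\mathcal M_N$ and $\theta\in(0,1)$. Put $n=\lfloor\theta N\rfloor$ and $\varepsilon=e^{-\theta n}$.
>
> **Edge step.** Define $T:\mathbb P_n\to\mathbb P_{2n}^d$ by $(T\psi,e)=(u_N,\operatorname{div}(\omega\psi e))$ for all $e\in\mathbb P_{2n}^d$. Let $(\psi_i)$ be an $L^2$-orthonormal basis of the span of the eigenvectors of $T^*T$ with eigenvalues at most $\varepsilon^2$. Set
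> $$S_N:=\Big\{x\in\bar\Omega:\ \Big(\sum\nolimits_i\psi_i(x)^2\Big)^{1/2}\le\varepsilon^{1/(d+3)}\Big\}.$$
> **Filling step.** In each component $G$ of $\bar\Omega\setminus S_N$ choose a point $x_G$ farthest from $S_N$ (any point if $S_N=\emptyset$). With $\phi_G(x)=(1-|x-x_G|^2/9)^n$, set $\tilde u_N:=(u_N,\phi_G)/(1,\phi_G)$ on $G$. Set $\tilde u_N:=0$ on $S_N$.

### 2.3 Comparison with Earlier Work

Defining a discrete TV through a space of dual fields is an established idea [9, 19]. Sum-of-squares constraints on polynomial dual variables are used in [5, 11]. Exponential convergence of a sum-of-squares hierarchy was proved in [2] for minimizing a trigonometric polynomial, under a second-order condition at its minimizers. The edge step is a version of the annihilating filter method of [25].

Dual solutions are the analogue of calibrations in minimal surface theory. Smooth maximal flows for area-minimizing hypersurfaces are discussed in [15]. In ambient dimension eight and higher, calibrations can be forced to be discontinuous [21]. In weak KAM theory, smooth critical subsolutions exist under a hyperbolicity assumption [7].

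For planar TV regularization, the lattice of level sets associated with a smooth $\eta$ is studied in [13], where stable recovery is proved under a nondegenerate source condition. Lemma 3.3 below uses the same lattice. The foliation in Lemma 3.2 adapts a construction from rigidity theory [1, 8]. What we add is a globally analytic dual solution with a sum-of-squares certificate, controlled uniformly across degenerate data, and the resulting convergence rates.

## 3 Regularity Analysis of the Dual Problem

In this section we assume (D). Let $P(F)$ be the perimeter of $F$ in $\Omega$. An analytic function $\eta$ on $\bar\Omega$ is *admissible* if

$$\int_\Omega\eta=0\qquad\text{and}\qquad J(F):=P(F)-\int_F\eta\ge0\quad\text{for all }F\subset\Omega.$$

The optimality condition for (1.2) states that the function $\eta$ in (1.4) satisfies

$$(v,\eta)\le\|Dv\|\quad\text{for all }v\in BV(\Omega),\qquad(u,\eta)=\|Du\|.\tag{3.1}$$

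Under (A) it is therefore admissible.

**Theorem 3.1 (Analytic dual solutions).** *Assume (D). For every complex neighborhood $V$ of $\bar\Omega$ and every $M>0$ there are a complex neighborhood $V'$ and $M'>0$ with the following property. If $\eta$ is admissible, holomorphic on $V$ and bounded there by $M$, then there are a real tangential field $z$ and a complex-valued function $q$ such that*

$$\operatorname{div}z=\eta,\qquad|z|^2+|q|^2=1\quad\text{on }\bar\Omega.\tag{3.2}$$

*Both extend holomorphically to $V'$ and are bounded there by $M'$.*

### 3.1 Preliminaries

For compact $K\subset\mathbb R^d$, let $\mathcal A(K)$ be the space of germs of holomorphic functions at $K$. Convergence in $\mathcal A(K)$ means uniform convergence on a common complex neighborhood. A *convergent family* $(f_k)$ is indexed by all sufficiently large integers and by $k=\infty$, with $f_k\to f_\infty$. Functions are real at real points unless stated otherwise.

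Fix an admissible $\eta$. Call $F$ *tight* if $J(F)=0$, and let $\Sigma_F$ be the closure of its reduced boundary in $\Omega$. The components of $\Sigma_F$, oriented by the outer normal $\nu_F$, are the *leaves* of $F$. We use five known facts.

**(T1)** Tight sets minimize $J$. For smooth $\partial\Omega$ and $d\le7$, the set $\Sigma_F$ is therefore a compact smooth embedded hypersurface with mean curvature $\eta$. Its boundary is $\Sigma_F\cap\partial\Omega$, where it meets $\partial\Omega$ orthogonally. See [22] for the interior, and [14, 18] and [12, Theorem 1.1] for the boundary. There are also $c,r_0>0$, independent of $F$, such that both $F$ and $\Omega\setminus F$ have volume at least $cr^d$ in every ball of radius $r\le r_0$ centered on $\Sigma_F$.

The same holds on the square, and $\Sigma_F$ avoids the corners. Indeed, even reflection in the sides produces a planar almost minimizer of perimeter, whose boundary is $C^1$ [22]. Its normal at a point of a side is invariant under the reflection in that side. No unit vector is invariant under both reflections at a corner.

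**(T2)** A $C^{2,\beta}$ solution of an elliptic problem with complementing boundary conditions is analytic, up to the boundary, near each point where the equations, the data and the boundary are analytic [24, Chapter 6]. In particular, leaves are analytic.

**(T3)** A linear map with closed graph from a Fréchet space into $\mathcal A(K)$ preserves convergence of sequences. This follows from the closed graph theorem and Grothendieck's factorization theorem [23, Chapter 24].

**(T4)** A convergent family in $\mathcal A(K_1\cap K_2)$ can be written as $a_{2,k}-a_{1,k}$, with $(a_{i,k})$ convergent in $\mathcal A(K_i)$. To see this, solve the first Cousin problem on a small Stein neighborhood of the polynomially convex set $K_1\cup K_2\subset\mathbb R^d$ [20], and apply the open mapping theorem.

**(T5)** On a bounded connected Lipschitz domain $K$, the Bogovskiĭ operator is a linear right inverse of the divergence on functions of mean zero. It maps $C_c^\infty(K)$ to $C_c^\infty(K)^d$ and is bounded from $W_0^{m,r}$ to $W_0^{m+1,r}$ for $m\ge0$ and $1<r<\infty$ [16, Section III.3].

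We also need a form of Bernstein's classical argument on separate analyticity.

**Lemma 3.1.** *Let $\Gamma$ be a compact analytic manifold, possibly with boundary. Let $\pi\mapsto f_\pi\in C(\Gamma)$ be real-analytic near a point $\pi_0$ of a real Banach space. If every $f_\pi$ is analytic on $\Gamma$, then $f_\pi(y)$ extends to a bounded holomorphic function on a product of complex neighborhoods of $\Gamma$ and $\pi_0$.*

*Proof.* It suffices to work on a closed coordinate cube. The Chebyshev coefficients $a_\iota(\pi)$ of $f_\pi$ are holomorphic and uniformly bounded on a complex ball of some radius $4r$ about $\pi_0$. The real ball of radius $r$ is covered by the closed sets
$$\{\pi:\ |a_\iota(\pi)|\le l e^{-|\iota|/l}\text{ for all }\iota\},\qquad l\in\mathbb N.$$
By Baire's theorem, one of them contains a real ball.

Apply the two-constants theorem on complex lines with real directions through the center of that ball. This gives uniform exponential decay of the coefficients on the real ball of radius $r$. A second application, on such lines through real points near $\pi_0$, gives it on a complex ball about $\pi_0$. The Chebyshev series then converges uniformly on a fixed polyellipse. □

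### 3.2 Calibration Near a Leaf

**Lemma 3.2.** *Let $\Gamma$ be a leaf of a tight set $F$, and let $\eta_k\to\eta_\infty=\eta$ in $\mathcal A(\bar\Omega)$. There are functions $s_k$ and fields $Y_k$, convergent in $\mathcal A(\Gamma)$, and functions $\lambda_k$ of one variable, convergent in $\mathcal A(\{0\})$, with the following properties.*

*(i) The fields $\nu_k:=\nabla s_k/|\nabla s_k|$ and $Y_k$ are tangential, and*
$$\operatorname{div}\nu_k=\eta_k+\lambda_k(s_k),\qquad\operatorname{div}Y_k=0,\qquad Y_k\cdot\nabla s_k=1.$$

*(ii) For some $\delta_0>0$, the sets $\{s_k=t\}$, $|t|\le\delta_0$, are graphs over $\Gamma$ in a fixed collar. The flux of $Y_k$ through each of them, and through $\Gamma$, is one.*

*(iii) Dropping the index $\infty$, we have $\Gamma=\{s=0\}$ and $F=\{s<0\}$ in the collar. The set $F_t$ obtained by moving $\Gamma$ to $\{s=t\}$ satisfies*
$$|F_t|=|F|+t,\qquad J(F_t)=j(t):=\int_0^t\lambda.$$

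*Proof.* Extend $\nu_F$ to an analytic field $\bar\nu$ near $\Gamma$. The field
$$X=\bar\nu-\frac{\bar\nu\cdot\nabla\omega}{|\nabla\omega|^2+\omega^2}\nabla\omega$$
is tangential, and $X\cdot\bar\nu>0$ on $\Gamma$. Its flow gives analytic coordinates $(y,r)$, $y\in\Gamma$, on a collar of $\Gamma$ in $\bar\Omega$. Write the volume element as $\mu(y,r)\,dy\,dr$. For small $f\in C^{2,\beta}(\Gamma)$, let $F[f]$ equal $\{r<f(y)\}$ in the collar and $F$ elsewhere.

Let $\eta'$ range over a Banach space of bounded holomorphic functions in which $\eta_k\to\eta$. For $\pi=(t,\eta')$ near $(0,\eta)$, we seek $f$ and a number $\lambda$ such that
$$f\text{ is critical for }\ P(F[f])-\int_{F[f]}(\eta'+\lambda),\qquad|F[f]|=|F|+t.$$
This is a quasilinear elliptic equation with a conormal boundary condition and one scalar constraint. It says that the graph has mean curvature $\eta'+\lambda$ and meets $\partial\Omega$ orthogonally. At $\pi=(0,\eta)$, its linearization about $(f,\lambda)=(0,0)$ is Fredholm of index zero in Hölder spaces.

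Let $\mathfrak a$ be the second variation of $J(F[f])$ at zero. It is nonnegative on $H^1(\Gamma)$. If $\mathfrak a(\varphi,\varphi)=0$, then $|\varphi|$ also minimizes this form and solves its Euler equation. By the strong maximum principle, $\varphi$ is then zero or has a strict sign in the interior of $\Gamma$. Consider the linearized equations

$$\mathfrak a(\varphi,\psi)=\dot\lambda\int_\Gamma\mu\psi\quad\forall\psi\in H^1(\Gamma),\qquad\int_\Gamma\mu\varphi=\dot t.\tag{3.3}$$

If $\dot t=0$, then $\mathfrak a(\varphi,\varphi)=0$, so $\varphi=0$ and $\dot\lambda=0$. The implicit function theorem thus gives $(f_\pi,\lambda_\pi)$, analytic in $\pi$. By (T2) and Lemma 3.1, $f_\pi(y)$ is jointly holomorphic and bounded.

The derivative $\varphi=\partial_tf_\pi$ at $(0,\eta)$ solves (3.3) with $\dot t=1$, so $\dot\lambda=\mathfrak a(\varphi,\varphi)\ge0$. Testing with $\varphi^-=\max(-\varphi,0)$ gives $\mathfrak a(\varphi^-,\varphi^-)=0$. Since $\int\mu\varphi=1$, it follows that $\varphi^-=0$. The strong maximum principle and Hopf's lemma now give $\varphi>0$ on all of $\Gamma$.

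For each $\eta'$ near $\eta$ the graphs therefore foliate a neighborhood of $\Gamma$. Let $s$ equal $t$ on the graph with parameter $t$, and let $\nu=\nabla s/|\nabla s|$. This proves the assertions on $\nu_k$. The first variation formula gives (iii).

The volume constraint implies $\int_{\{s=t\}}|\nabla s|^{-1}=1$. Thus the tangential field $Y^0=\nu/|\nabla s|$ has flux one through every level set. Differentiating this flux in $t$ gives
$$\int_{\{s=t\}}|\nabla s|^{-1}\operatorname{div}Y^0=0.$$
On each level set we can therefore solve the homogeneous Neumann problem
$$\Delta_{\{s=t\}}\psi=-|\nabla s|^{-1}\operatorname{div}Y^0$$
with mean zero. Pulled back to $\Gamma$, the solution depends analytically on $\pi$, and (T2) and Lemma 3.1 apply again.

Put $Y=Y^0+|\nabla s|\nabla_{\{s=t\}}\psi$. For fields $\xi$ tangent to the level sets, the coarea formula gives $\operatorname{div}(|\nabla s|\xi)=|\nabla s|\operatorname{div}_{\{s=t\}}\xi$. Hence $Y$ has all the stated properties. □

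For any primitive $w$ of $\lambda_k$, the tangential field $\zeta=\nu_k-w(s_k)Y_k$ satisfies

$$\operatorname{div}\zeta=\eta_k,\qquad1-|\zeta|^2=w(s_k)\Big(\frac2{|\nabla s_k|}-w(s_k)|Y_k|^2\Big).\tag{3.4}$$

For small $w$, the constraint $|\zeta|\le1$ thus reduces to the sign of a function of one variable. In particular $j\ge0$, so the *local calibration*
$$z^{\rm loc}:=\nu-j(s)Y$$
satisfies $|z^{\rm loc}|\le1$ near $\Gamma$, with equality exactly where $j(s)=0$.

### 3.3 The Tight Sets

**Lemma 3.3.** *There are finitely many tight sets. Two leaves are either disjoint or equal with the same orientation. Let $\Sigma$ be the union of all leaves, and call the components of $\Omega\setminus\Sigma$ cells. For each cell $D$ there is a tight set $F^-$, disjoint from $D$, such that $F^+=F^-\cup D$ is tight.*

*Proof.* The tight sets form a compact subset of $L^1$ that contains $\emptyset$ and $\Omega$. It is closed under unions and intersections, because

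$$J(F\cup F')+J(F\cap F')\le J(F)+J(F').\tag{3.5}$$

*Finiteness.* Suppose that $j\not\equiv0$ for each leaf of $F$. By analyticity, $|z^{\rm loc}|<1$ off $\Sigma_F$ in thin collars. By the density estimates, a tight set $F'$ close to $F$ in $L^1$ agrees with $F$ outside still thinner collars. The divergence theorem gives
$$0=J(F')-J(F)=\int_{\Sigma_{F'}}(1-z^{\rm loc}\cdot\nu_{F'}).$$
Hence $\Sigma_{F'}\subset\Sigma_F$ and $F'=F$. So $F$ is isolated among the tight sets.

If non-isolated tight sets exist, compactness gives one of least volume. One of its leaves has $j\equiv0$. For small $t<0$, the sets $F_t$ are then tight, non-isolated and of smaller volume, a contradiction. Thus all tight sets are isolated, and there are finitely many.

*Disjointness.* Let $x\in\Sigma_F\cap\Sigma_{F'}$. By (T1), the density of $F\cap F'$ at $x$ relative to $\Omega$ is $0$, $1/2$ or $1$. Hence $\nu_{F'}(x)=\pm\nu_F(x)$.

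With the minus sign, neither $F\cap F'$ nor $F\cup F'$ has boundary near $x$. The perimeter inequality behind (3.5) holds for the perimeter measures, so (3.5) would be strict. This is impossible.

With the plus sign, $\Sigma_{F\cap F'}$ touches each of $\Sigma_F$ and $\Sigma_{F'}$ at $x$ from one side, and all three have mean curvature $\eta$. They coincide near $x$ by the strong maximum principle, together with Hopf's lemma if $x\in\partial\Omega$. Connectedness gives the claim.

*Cells.* Let $F^+$ be the smallest tight set containing $D$. Let $F^-$ be the union of the tight subsets of $F^+$ that do not contain $D$. Every tight set contains $F^+\setminus F^-$ or is disjoint from it. Each leaf bounds a tight set, so no leaf has both sides in $F^+\setminus F^-$. Counting leaves gives
$$J(F^-\cup D)+J(F^+\setminus D)=J(F^-)+J(F^+)=0.$$
Thus $F^-\cup D$ is tight and equals $F^+$. □

Denote the leaves by $\Gamma_i$. The proof shows that each corresponding function $j_i$ has a zero of finite even order $2m_i$ at the origin. If $\eta$ is given by (1.4), then (3.1) and the coarea formula show that almost every set $\{u>t\}$ is tight. Hence $u$ is constant on each cell.

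### 3.4 A Smooth Global Calibration

Let $\mathcal C_\Sigma$ be the space of functions in $C^\infty(\bar\Omega)$ that are analytic near $\Sigma$. Convergence in $\mathcal C_\Sigma$ means convergence in both $C^\infty(\bar\Omega)$ and $\mathcal A(\Sigma)$.

**Lemma 3.4.** *Let $(\phi_k)$ converge in $\mathcal A(\bar\Omega)$. Let $(\zeta_k)$ be tangential fields, convergent in $\mathcal A(\Sigma)$, with $\operatorname{div}\zeta_k=\phi_k$ near $\Sigma$ and*

$$\int_{\partial D\cap\Omega}\zeta_k\cdot\nu_D=\int_D\phi_k\quad\text{for every cell }D.\tag{3.6}$$

*Then the $\zeta_k$ extend from a fixed neighborhood of $\Sigma$ to tangential fields on $\bar\Omega$ with divergence $\phi_k$, convergent in $\mathcal C_\Sigma$.*

*Proof.* Multiply $\zeta_k$ by a fixed cutoff that takes values in $[0,1]$ and equals one near $\Sigma$. The residual $e_k$ in the divergence equation vanishes near $\Sigma$.

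In normal coordinates $(x',r)$ at $\partial\Omega$, with volume density $\mu$, add the field
$$\chi(r/\delta)\,\mu^{-1}\Big(\int_0^r\mu e_k\,dr'\Big)\partial_r,$$
where $\chi$ is a cutoff equal to one near zero. This field is tangential and of size $O(\delta)$. For small $\delta$ it vanishes on a fixed neighborhood of $\Sigma$, and it removes the residual near $\partial\Omega$. On the square, do this first at the vertical sides and then at the horizontal sides.

The new residual is supported in a fixed compact subset of $\Omega\setminus\Sigma$. By (3.6) it has mean zero in each cell, so (T5) removes it. □

**Lemma 3.5.** *There is a tangential field $z^{\rm sm}\in\mathcal C_\Sigma^d$ with $\operatorname{div}z^{\rm sm}=\eta$ that equals $z^{\rm loc}$ near $\Sigma$ and satisfies $|z^{\rm sm}|<1$ on $\bar\Omega\setminus\Sigma$.*

*Proof.* Apply the cutoff and a sufficiently thin boundary correction from the preceding proof to $z^{\rm loc}$. We obtain a tangential field $y$, equal to $z^{\rm loc}$ near $\Sigma$, with $|y|<1$ off $\Sigma$ and
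$$e:=\eta-\operatorname{div}y\in C_c^\infty(\Omega\setminus\Sigma).$$
Put $P_y(F;O)=\int_{\partial^*F\cap O}(1-y\cdot\nu_F)$. Then $J(F)=P_y(F;\Omega)-\int_Fe$.

Fix a cell $D$ and the sets $F^\pm$ of Lemma 3.3. Since $P_y(F^\pm;\Omega)=0$, the integrals of $e$ over $F^-$, $F^+$ and $D$ vanish. Exhaust $D$ by increasing connected Lipschitz domains $K_l\Subset D$ containing $D\cap\operatorname{supp}e$.

*Step 1: a strict cut condition.* We claim that for some $l\ge2$,

$$\int_Fe\le(1-1/l)\,P_y(F;K_l)\quad\text{for all }F\subset K_l\text{ of finite perimeter}.\tag{3.7}$$

Otherwise choose a violating set $F_l$ for each $l$. By local BV compactness and lower semicontinuity, a subsequence converges in $L^1$ to some $F\subset D$ with $P_y(F;D)\le\int_Fe$.

Modify $G=F^-\cup F$ near each leaf bordering $D$. If $D$ lies on the side $s>0$, the orientation of the leaf forces $F^+$, and hence $F^-$, to contain the side $s<0$. In this case add the strip $\{|s|<\delta\}$ to $G$. If $D$ lies on the side $s<0$, then $F^-$ contains neither side, and we remove that strip.

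The new boundary lies in $\{s=\pm\delta\}$ and has outer normal $\nu$. Since $\int_{\{s=t\}}(1-z^{\rm loc}\cdot\nu)=j(t)$, the modified sets satisfy
$$J(G_\delta)\le\sum_i\big(j_i(\delta)+j_i(-\delta)\big)\to0\qquad(\delta\to0).$$
So $G$ is tight, and $F$ is $\emptyset$ or $D$.

Consequently $a_l:=\min(|F_l\cap K_1|,|K_1\setminus F_l|)\to0$. The relative isoperimetric inequality in $K_1$ and $\int_{K_1}e=0$ give
$$c\,a_l^{1-1/d}\le\tfrac12P_y(F_l;K_1)<\int_{F_l}e\le Ca_l,$$
which is impossible for large $l$. This proves (3.7).

*Step 2: separation.* Write $K=K_l$ and $\vartheta=1-1/l$. By (3.7) and the coarea formula,

$$\int_Kve\le\vartheta\Big(|Dv|(K)+\int_Ky\cdot dDv\Big)\quad\text{for all }v\in BV(K).\tag{3.8}$$

Let $\mathcal Z=\{\zeta\in C_c^\infty(K)^d:\ |y+\zeta/\vartheta|\le1\}$, and fix $r\in(d,\infty)$. Suppose that $e$ is not in the $L^r(K)$ closure of the convex set $\operatorname{div}\mathcal Z$. Then some $v\in L^{r'}(K)$ satisfies
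$$\sup_{\zeta\in\mathcal Z}\int_Kv\operatorname{div}\zeta<\int_Kve.$$
As $\mathcal Z$ contains all uniformly small test fields, $v\in BV(K)$. Taking $\zeta=\vartheta\chi(\xi-y)$, with cutoffs $0\le\chi\le1$ and smooth $|\xi|\le1$, shows that the supremum is at least the right side of (3.8). This is a contradiction.

Every $\zeta\in\mathcal Z$ satisfies
$$|y+\zeta|\le\vartheta+(1-\vartheta)\max_{\bar K}|y|<1\quad\text{on }K.$$
Choose $\zeta$ with $\|e-\operatorname{div}\zeta\|_{L^r(K)}$ small, and remove this residual by (T5). Since $r>d$, the correction is uniformly small and preserves the strict inequality. Doing this in every cell proves the lemma. □

### 3.5 An Analytic Global Calibration

An arbitrary analytic approximation of $z^{\rm sm}$ would violate the constraint near $\Sigma$. We need one whose error is divisible by a prescribed function.

**Lemma 3.6.** *Let $(\zeta_k)$ be tangential fields, convergent in $\mathcal C_\Sigma$, whose divergences converge in $\mathcal A(\bar\Omega)$. Let $(W_k)$ converge in $\mathcal A(\bar\Omega)$, with $W_\infty\ne0$ off $\Sigma$. For every $\epsilon>0$ there are fields $\xi_k$, convergent in $\mathcal C_\Sigma$ and with $|\xi_k|\le\epsilon$, such that the fields $\zeta_k+W_k\xi_k$ are tangential, have divergence $\operatorname{div}\zeta_k$, and converge in $\mathcal A(\bar\Omega)$.*

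*Proof.* *Scalar functions.* Let $(f_k)$ converge in $\mathcal C_\Sigma$. For small $\delta$, let $K_1$ and $K_2$ be the parts of $\bar\Omega$ at distance at most $2\delta$ and at least $\delta$ from $\Sigma$. By (T4), write $f_k/W_k^2=a_{2,k}-a_{1,k}$ on $K_1\cap K_2$.

Define $e_k=a_{1,k}$ on $K_1$ and $e_k=a_{2,k}-f_k/W_k^2$ on $K_2$. Then $(e_k)$ converges in $\mathcal C_\Sigma$, and

$$f_k':=f_k+W_k^2e_k\quad\text{converges in }\mathcal A(\bar\Omega).\tag{3.9}$$

After subtracting from all $e_k$ one polynomial close to $e_\infty$, we may assume that $\|e_k\|_{C^1}$ is as small as we wish.

*The square.* For $\phi$ of mean zero, put $\bar\phi(x_2)=\frac12\int_{-1}^1\phi\,dx_1$ and

$$\mathcal R\phi=\Big(\int_{-1}^{x_1}\big(\phi(t,x_2)-\bar\phi(x_2)\big)dt,\ \int_{-1}^{x_2}\bar\phi(t)\,dt\Big).\tag{3.10}$$

This field is tangential and has divergence $\phi$. The stream function of $\zeta_k-\mathcal R\operatorname{div}\zeta_k$ can be chosen to vanish on $\partial\Omega$. Hence
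$$\zeta_k=\mathcal R\operatorname{div}\zeta_k+\nabla^\perp(\omega f_k),$$
with $(f_k)$ convergent in $\mathcal C_\Sigma$. Replacing $f_k$ by $f_k'$ changes the field by $\nabla^\perp(\omega W_k^2e_k)$, which has the required form.

*Analytic boundary.* We omit the index $k$. The Hodge decomposition [27] gives
$$\zeta=\nabla\varphi+h+\operatorname{div}\Psi.$$
Here $\varphi$ solves the homogeneous Neumann problem with source $\operatorname{div}\zeta$, and $h$ lies in the finite-dimensional space of tangential harmonic fields. The matrix $\Psi$ is antisymmetric, with $\Psi\nabla\omega=0$ on $\partial\Omega$. It is the exterior derivative of the solution of the Hodge–Laplace problem with absolute boundary conditions and source $\zeta-h$.

By (T2) and (T3), $\nabla\varphi+h$ converges in $\mathcal A(\bar\Omega)$, and $\Psi$ converges in $\mathcal C_\Sigma$. So does $a:=\Psi\nabla\omega/\omega$. Apply (3.9) to the independent entries of $\Psi$ and $a$, obtaining $\Psi'$ and $a'$. Set
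$$\varrho=\Psi'\nabla\omega-\omega a',\qquad\Psi''=\Psi'-\frac{\varrho\otimes\nabla\omega-\nabla\omega\otimes\varrho}{|\nabla\omega|^2+\omega^2}.$$
On $\partial\Omega$ we have $\varrho\cdot\nabla\omega=0$, so $\Psi''\nabla\omega=0$ there. Thus $\operatorname{div}\Psi''$ is tangential and divergence-free.

Moreover $\Psi''-\Psi=W^2\Theta$, where $\Theta$ converges in $\mathcal C_\Sigma$ and is small in $C^1$. Replacing $\Psi$ by $\Psi''$ changes $\zeta$ by $W(W\operatorname{div}\Theta+2\Theta\nabla W)$, as required. □

**Proposition 3.1.** *Let $\eta_k\to\eta_\infty=\eta$ in $\mathcal A(\bar\Omega)$, with all $\eta_k$ admissible. There is a family $(z_k,q_k)$, convergent in $\mathcal A(\bar\Omega)$, such that $z_k$ is tangential and (3.2) holds for $\eta_k$. The function $q_\infty$ has no zeros off $\Sigma$, and near $\Gamma_i$ it equals $s^{m_i}$ times a nonvanishing analytic function.*

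*Proof.* *Step 1: balancing the fluxes.* Apply Lemma 3.2 at each leaf $\Gamma_i$ of $\eta$, with disjoint collars. Let $j_{k,i}$ be the primitive of $\lambda_k$ whose minimum on $[-\delta_0,\delta_0]$ is zero. Then $j_{k,i}\to j_i$. Near $\Gamma_i$ put $\zeta_k^0=\nu_k-j_{k,i}(s_k)Y_k$, and define
$$\beta_k(D)=\int_{\partial D\cap\Omega}\zeta_k^0\cdot\nu_D-\int_D\eta_k.$$
These numbers sum to zero over the cells. Also $\beta_k(D)\to J(F^+)-J(F^-)=0$.

Form a directed graph whose vertices are the cells and whose arcs are the leaves, directed along their normals. Let $G$ be a union of cells with no entering arc. Move each leaf in its boundary to a level set of $s_k$ on which $j_{k,i}(s_k)=0$, and call the resulting set $G_k$. On its boundary $\zeta_k^0$ is the outer unit normal. The divergence theorem and admissibility give
$$\sum_{D\subset G}\beta_k(D)=P(G_k)-\int_{G_k}\eta_k\ge0.$$

By Gale's theorem [17], these inequalities imply the existence of arc flows $c_{k,i}\ge0$ with net outflow $\beta_k(D)$ at each vertex. After canceling cycles, $c_{k,i}\le\sum_D|\beta_k(D)|\to0$. Put
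$$w_{k,i}=j_{k,i}+c_{k,i}\ge0.$$
Since $Y_k$ has flux one, the local fields $\nu_k-w_{k,i}(s_k)Y_k$ satisfy (3.6) with $\phi_k=\eta_k$.

Let $y_k$ be their extensions from Lemma 3.4, and set $\zeta_k=y_k+z^{\rm sm}-y_\infty$. These fields are tangential, have divergence $\eta_k$, equal the local fields near $\Sigma$, and converge to $z^{\rm sm}$ in $\mathcal C_\Sigma$.

*Step 2: factoring the constraint.* By Hurwitz's theorem, $w_{k,i}$ has exactly $2m_i$ complex zeros near the origin, and they tend to zero. The nonreal ones occur in conjugate pairs, and the real ones have even multiplicity. Hence, for real $t$ near zero,
$$w_{k,i}(t)=|p_{k,i}(t)|^2e_{k,i}(t).$$
Here the $p_{k,i}$ are monic complex polynomials tending to $t^{m_i}$, and $(e_{k,i})$ converges in $\mathcal A(\{0\})$ to a positive function.

Take $K_1$ and $K_2$ as in Lemma 3.6. On $K_1\cap K_2$ the functions $p_{k,i}(s_k)$ converge to a real function without zeros, so they have convergent complex logarithms. Split these as $a_{2,k}-a_{1,k}$ by (T4), and define

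$$Q_k=p_{k,i}(s_k)e^{a_{1,k}}\ \text{ on }K_1,\qquad Q_k=e^{a_{2,k}}\ \text{ on }K_2.\tag{3.11}$$

Then $Q_k$ and $W_k:=|Q_k|^2$ converge in $\mathcal A(\bar\Omega)$. By (3.4) near $\Sigma$, and by $|z^{\rm sm}|<1$ elsewhere,
$$1-|\zeta_k|^2=W_kh_k,$$
where $(h_k)$ converges in $\mathcal C_\Sigma$ to a strictly positive function.

*Step 3: analytic replacement.* Let $z_k=\zeta_k+W_k\xi_k$ be given by Lemma 3.6. Then
$$1-|z_k|^2=W_kh_k',\qquad h_k'=h_k-2\zeta_k\cdot\xi_k-W_k|\xi_k|^2.$$
If $\epsilon$ is small, the $h_k'$ are uniformly positive. They converge in $\mathcal A(\Sigma)$, and away from $\Sigma$ they equal $(1-|z_k|^2)/W_k$. So they converge in $\mathcal A(\bar\Omega)$. Take $q_k=Q_k\sqrt{h_k'}$. □

*Proof of Theorem 3.1.* Suppose the theorem fails. Then there are admissible $\eta_k$, bounded by $M$ on $V$, for which no solution of (3.2) is holomorphic and bounded by $k$ on the complex $1/k$-neighborhood of $\bar\Omega$. By Montel's theorem, a subsequence converges in $\mathcal A(\bar\Omega)$. Its limit is admissible, and Proposition 3.1 gives a contradiction. □

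## 4 Convergence Analysis

We now assume (A) and (D′). For $\phi\in\mathbb P_n$, $n\ge1$, and bounded $V\subset\mathbb C^d$, we use the classical inequalities

$$\|\phi\|_\infty\le Cn^d\|\phi\|_{L^2},\qquad\|\nabla\phi\|_\infty\le Cn^2\|\phi\|_\infty,\qquad\sup_V|\phi|\le e^{Cn}\|\phi\|_\infty.\tag{4.1}$$

We also use the Bernstein–Walsh theorem [28]. A function holomorphic and bounded by one on a fixed complex neighborhood of $\bar\Omega$ can be approximated from $\mathbb P_n$ in $C^1(\bar\Omega)$ with error $Ce^{-cn}$. Polynomial factors in such bounds are absorbed by decreasing $c$.

### 4.1 Convergence Rate of the Energy

**Lemma 4.1.** *(i) Let $\zeta$ be tangential, with $|\zeta|^2+f_1^2+\dots+f_l^2=1$ on $\bar\Omega$. Suppose that $\zeta$ and the $f_i$ are real on $\bar\Omega$, and holomorphic and bounded by $M$ on a complex neighborhood $V$. Then some $p\in B_N$ satisfies $\|\zeta-p\|_{C^1}\le Ce^{-cN}$, where $C,c>0$ depend only on $\Omega,V,M,l$.*

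*(ii) For $v\in U_N$ we have $\|v\|_{L^2}\le CN^{2d}(\mathrm{TV}_N(v)+\|Av\|)$.*

*Proof.* We first show that

$$\sqrt{d_N}\,\|r\|_\infty+r\quad\text{is a sum of squares for every }r\in\mathbb P_{2N}.\tag{4.2}$$

Write $r=a^Tb$, so that $|a|\le\|r\|_\infty$, and put $\delta=\sqrt{d_N}\|r\|_\infty$. Then $\delta^2-r^2=b^T(\|r\|_\infty^2I-aa^T)b$ is a sum of squares. The identity $2\delta(\delta+r)=(\delta+r)^2+\delta^2-r^2$ proves (4.2).

(i) On the square, write $\zeta_i=(1-x_i^2)a_i$ and approximate the analytic functions $a_i$. On the ball, write $\zeta\cdot x=\omega a$, so that
$$\zeta=\omega(\zeta+ax)+|x|^2\zeta-(\zeta\cdot x)x,$$
and approximate $\zeta$ and $a$ on the right from $\mathbb P_{N-3}$. In both cases we obtain $\hat p\in Z_N$ with $\|\zeta-\hat p\|_{C^1}\le Ce^{-cN}$.

Approximate $f_i$ by $\hat f_i\in\mathbb P_N$. The polynomial $r=1-|\hat p|^2-\sum\hat f_i^2$ is exponentially small, and so is $\delta=\sqrt{d_N}\|r\|_\infty$. By (4.2), $1+\delta-|\hat p|^2$ is a sum of squares. Take $p=\hat p/\sqrt{1+\delta}$.

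(ii) Every $\phi\in U_N$ of mean zero is the divergence of a field in $Z_N$ bounded by $C\|\phi\|_\infty$. On the square use (3.10). On the ball use the gradient of the Neumann solution. That solution is a polynomial of degree at most $N+1$, by expansion in solid harmonics, and the bound follows from the $W^{2,r}$ estimate with $r>d$.

By (4.2), $B_N$ contains every $p\in Z_N$ with $\|p\|_\infty\le d_N^{-1/4}$. Taking $\phi=v-\bar v$, where $\bar v$ is the mean of $v$, we get
$$\|\phi\|_{L^2}^2\le Cd_N^{1/4}\|\phi\|_\infty\mathrm{TV}_N(v).$$
Now use (4.1), and control $\bar v$ by $|\bar v|\,\|A1\|\le\|Av\|+\|A\phi\|$. □

**Theorem 4.1 (Uniform exponential convergence).** *Assume (A) and (D′), and let $R>0$. There are $C,c>0$, depending only on $\Omega,\kappa,\alpha,R$, such that for all $\|g\|\le R$, every minimizer $u$ of (1.2), all $N\ge1$ and all $u_N\in\mathcal M_N$,*

$$|E_N(u_N)-E(u)|+\|Au_N-Au\|\le Ce^{-cN}.$$

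*Proof.* Since $E(u)\le E(0)$, we have $\|g-Au\|\le R$ and $\|Du\|\le C$. Poincaré's inequality and $A1\ne0$ give $\|u\|_{L^1}\le C$. Likewise, $E_N(u_N)\le E_N(0)+1$ and Lemma 4.1(ii) give

$$\mathrm{TV}_N(u_N)\le C,\qquad\|u_N\|_{L^2}\le CN^{2d}.\tag{4.3}$$

Let $\Pi_N$ be the $L^2$ projection onto $U_N$. Since $\operatorname{div}B_N\subset U_N$ and $B_N\subset B$, we have $\mathrm{TV}_N(\Pi_Nu)\le\|Du\|$. By (A), polynomial approximation and (4.1),
$$\|(I-\Pi_N)A^*w\|_\infty\le Ce^{-cN}\|w\|\quad\text{for all }w\in H.$$
Hence $\|A(u-\Pi_Nu)\|\le Ce^{-cN}$, and

$$E_N(u_N)\le E_N(\Pi_Nu)+e^{-N}\le E(u)+Ce^{-cN}.\tag{4.4}$$

Expanding the square and using $(u,\eta)=\|Du\|$ gives

$$E_N(u_N)-E(u)=\frac12\|A(u_N-u)\|^2+\alpha\big(\mathrm{TV}_N(u_N)-(u_N,\eta)\big).\tag{4.5}$$

Theorem 3.1 applies to $\eta$ with $V$ and $M$ independent of $g$. Lemma 4.1(i), with $f_1=\operatorname{Re}q$ and $f_2=\operatorname{Im}q$, yields $p\in B_N$ with $\|\eta-\operatorname{div}p\|_\infty\le Ce^{-cN}$. By (4.3), the last bracket in (4.5) is at least $-Ce^{-cN}$. Together with (4.4), this proves the theorem. □

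The proof also gives

$$\mathrm{TV}_N(u_N)-(u_N,\eta)\le Ce^{-cN}.\tag{4.6}$$

### 4.2 Complexity

We count exact real arithmetic operations, including comparisons and square roots. The *Galerkin data* are $\|g\|$ and the numbers $(A\phi_i,A\phi_j)_H$ and $(g,A\phi_i)_H$ for a basis $(\phi_i)$ of $U_N$.

**Theorem 4.2 (Polylogarithmic complexity).** *Under the assumptions of Theorem 4.1, Algorithm 1 can be carried out from the Galerkin data in a number of operations polynomial in $N$. For $N\ge N_0(\Omega,\kappa,\alpha,R)$, its output belongs to $\mathcal M_N$ and $|\mathcal D(p)-E(u)|\le Ce^{-cN}$. Thus $E(u)$ and $Au$ are approximated to accuracy $\epsilon$ at a cost polynomial in $\log(1/\epsilon)$, uniformly for $\|g\|\le R$.*

*Proof.* The feasible set of (2.1) has dimension $O(N^{2d})$. It is bounded independently of $N$ in the Frobenius norm, because $\operatorname{tr}\mathsf G=1$. Within its affine hull it contains a ball of radius $c/d_N$ about $(\mathsf P,\mathsf G)=(0,I/d_N)$. Symmetric elimination provides a separation oracle of polynomial cost. By (4.1), the oscillation of $\mathcal D$ on this set is at most $Ce^{CN}$. The ellipsoid method [6, Chapter 5] therefore reaches accuracy $e^{-6N}$ at polynomial cost.

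Let $v^*$ minimize $E_N+\frac\gamma2\|\cdot\|_{L^2}^2$ on $U_N$. By the minimax theorem, the minimum equals $\max\mathcal D$. By (4.3), it exceeds $\min E_N$ by at most $CN^{4d}e^{-2N}$. Strong convexity in (2.3) gives
$$\frac\gamma2\|u_N-v^*\|_{L^2}^2\le\max\mathcal D-\mathcal D(p)\le e^{-6N}.$$
By (4.1) and (4.3), $E_N$ has a Lipschitz constant polynomial in $N$ near $v^*$. Hence $u_N\in\mathcal M_N$ for large $N$, and Theorem 4.1 applies. □

### 4.3 Convergence Rate of the Solution

In this subsection $A$ is injective, so $u$ is unique. Constants may now depend on $g$.

**Theorem 4.3 (Convergence of analytic moments).** *Assume (A) and (D′), let $A$ be injective, and fix $g$. For each complex neighborhood $V$ of $\bar\Omega$ there are $C,c>0$ such that*
$$|(u_N-u,\phi)|\le Ce^{-cN}\sup_V|\phi|$$
*for all $N$, all $u_N\in\mathcal M_N$ and all bounded holomorphic $\phi$ on $V$.*

*Proof.* First fix a real analytic $\phi$ with mean zero on every cell. Then $(u,\phi)=0$. In the collar coordinates of Lemma 3.2, the field
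$$\mu^{-1}\Big(\int_0^r\mu\phi\,dr'\Big)\partial_r$$
is analytic and tangential, has divergence $\phi$, and vanishes on $\Sigma$. Take $z$ and $q$ from Proposition 3.1. Lemmas 3.4 and 3.6, with constant families and $W=|q|^2$, give an analytic tangential field $\xi$ on $\bar\Omega$ with $\operatorname{div}\xi=\phi$ and $\xi|_\Sigma=0$.

Put $\sigma=z\cdot\xi$, and choose an integer $m\ge1$ with $m\ge m_i$ for all $i$. Then $\sigma^m/q$ is analytic on $\bar\Omega$. For $|\tau|\le1$, set $t=\tau^{2m-1}$ and $\Lambda=(1+C_1\tau^{2m}+C_2t^2)^{1/2}$. We have

$$\begin{aligned}\Lambda^2-|z+t\xi|^2={}&|q|^2\big(1-c_0|\sigma^m/q|^2\big)\\&+\big(c_0\sigma^{2m}-2\tau^{2m-1}\sigma+C_1\tau^{2m}\big)+t^2\big(C_2-|\xi|^2\big).\end{aligned}$$

Choose $c_0>0$ small and then $C_1,C_2$ large. The first and third brackets are then strictly positive and have analytic square roots. The second is a nonnegative binary form in $(\sigma,\tau)$, hence a sum of two squares of forms.

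Lemma 4.1(i) therefore applies to $(z+t\xi)/\Lambda$, uniformly in $\tau$. With (4.3), it gives
$$(u_N,\eta+t\phi)\le\Lambda\,\mathrm{TV}_N(u_N)+Ce^{-cN}.$$
By (4.6),
$$\tau^{2m-1}(u_N,\phi)\le C\tau^{2m}+Ce^{-cN}.$$
The choices $\tau=\pm e^{-cN/(2m)}$ show that $|(u_N-u,\phi)|\le Ce^{-cN/(2m)}$.

Now let $\phi$ be any real analytic function. Since $A$ is injective on the finite-dimensional space of cellwise constant functions, there is $w\in H$ such that $\phi-A^*w$ has mean zero on every cell. The preceding estimate and Theorem 4.1 give exponential decay of $\sup_{\mathcal M_N}|(u_N-u,\phi)|$, with constants depending on $\phi$. Complex $\phi$ are treated by taking real and imaginary parts.

The Banach space of bounded holomorphic functions on $V$ is thus the union of the closed, convex, symmetric sets
$$\Big\{\phi:\ \sup_{\mathcal M_N}|(u_N-u,\phi)|\le le^{-N/l}\text{ for all }N\Big\},\qquad l\in\mathbb N.$$
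By Baire's theorem, one of them contains a ball about zero. □

Let $S$ be the closed jump set of $u$. It is the union of the leaves across which $u$ changes its value.

**Theorem 4.4 (Recovery of the minimizer and its edges).** *Assume (A) and (D′), let $A$ be injective, and fix $g$. There is $\theta_0>0$ such that for every $\theta\in(0,\theta_0)$ there are $C,c>0$ with the following property. For all sufficiently large $N$ and all $u_N\in\mathcal M_N$, the output of Algorithm 2 satisfies*

$$S\subset S_N\subset\{x:\operatorname{dist}(x,S)\le Ce^{-cN}\},\qquad\|\tilde u_N-u\|_{L^1(\Omega)}\le Ce^{-cN}.$$

*Proof.* Define $T_0$ like $T$, with $u$ in place of $u_N$. With jump heights $a_i>0$,
$$(T_0\psi,e)=\sum_{\Gamma_i\subset S}a_i\int_{\Gamma_i}\omega\psi\,e\cdot\nu.$$
Theorem 4.3 and (4.1) give $\|T-T_0\|\le Ce^{Cn-cN}$. For small $\theta$ and large $N$, this is at most $\varepsilon^2/2$. Let $\mathcal V=\operatorname{span}(\psi_i)$, and note that
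$$\Phi(x):=\Big(\sum\nolimits_i\psi_i(x)^2\Big)^{1/2}=\max\{|\psi(x)|:\psi\in\mathcal V,\ \|\psi\|_{L^2}\le1\}.$$

*The first inclusion.* Fix a polynomial field $e_0$ with $e_0\cdot\nu\ge1$ on $S$. If $\psi\in\mathcal V$ and $\|\psi\|_{L^2}\le1$, then $\|T_0\psi\|\le2\varepsilon$. Testing with $e=\psi e_0$ gives $\int_S\omega\psi^2\le C\varepsilon$.

The leaves meet $\partial\Omega$ transversally and away from corners. Hence the integral of $\omega$ over the part of $S$ within distance $r\le1$ of any $x\in S$ is at least $cr^d$. By (4.1), both $\psi$ and $\nabla\psi$ are bounded by $L=Cn^{d+2}$. Taking $r=|\psi(x)|/(2L)$ gives $|\psi(x)|^{d+2}\le CL^d\varepsilon$. Thus $\Phi\le Cn^d\varepsilon^{1/(d+2)}$ on $S$, and $S\subset S_N$ for large $N$.

*The second inclusion.* Use (3.11) with the factor $s$ on the leaves in $S$ and the factor $1$ on the others. This gives an analytic function $\rho=|Q|^2$ comparable to $\operatorname{dist}(\cdot,S)^2$. If $S=\emptyset$, take $\rho=1$.

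Choose $\rho_n\in\mathbb P_n$ with $\|\rho-\rho_n\|_\infty\le Ce^{-c_1n}$. As $\rho$ vanishes on $S$,
$$\|T\rho_n\|\le Cn^de^{-c_1n}+Ce^{Cn-cN}\le\varepsilon^2$$
for small $\theta$ and large $N$. The $L^2$ distance from $\rho_n$ to $\mathcal V$ is therefore at most $\varepsilon$. By (4.1), $\rho\le C\Phi+Cn^d\varepsilon$ on $\bar\Omega$, which proves the inclusion.

*The values.* We have $(1,\phi_G)\ge cn^{-d/2}$. By Theorem 4.3 and (4.1), for small $\theta$ the value of $\tilde u_N$ on $G$ differs by at most $Ce^{-cN}$ from the weighted mean $(u,\phi_G)/(1,\phi_G)$. In particular, $\tilde u_N$ is uniformly bounded.

Enclose $S_N$ in collars of $S$ of width $Ce^{-cN}$. Each component of $\bar\Omega\setminus S$ stays connected when these collars are removed, and what remains lies in a single component $G$. For this $G$, the distance from $x_G$ to $S$ is bounded below. So $u$ is constant on a neighborhood of $x_G$ of fixed size, outside which $\phi_G\le e^{-cn}$.

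It follows that $|\tilde u_N-u|\le Ce^{-cN}$ outside the collars. The collars have volume at most $Ce^{-cN}$, which completes the proof. □

### 4.4 Finite Elements of Arbitrary Order

On a triangulation of the square with mesh size $h$, let $U_h$ be the discontinuous piecewise polynomials of degree $\ell\ge0$. Let $Z_h$ be the tangential Raviart–Thomas fields of index $\ell$. Define $\mathrm{TV}_h$ and $E_h$ as in (2.2), with $Z_h\cap B$ in place of $B_N$.

**Theorem 4.5.** *Assume (A), and let $\Omega=(-1,1)^2$ and $\|g\|\le R$. On shape-regular triangulations, every minimizer $u_h$ of $E_h$ in $U_h$ satisfies*
$$|E_h(u_h)-E(u)|+\|Au_h-Au\|^2\le Ch^{\ell+1},$$
*where $C$ depends only on $\kappa,\alpha,R,\ell$ and the shape regularity.*

*Proof.* Let $\Pi_h$ be the $L^2$ projection onto $U_h$. As in (4.4),
$$E_h(u_h)\le E_h(\Pi_hu)\le E(u)+Ch^{\ell+1}.$$
The Raviart–Thomas interpolant of the field $z$ from Theorem 3.1 satisfies $\operatorname{div}\mathcal I_hz=\Pi_h\eta$ and $\|\mathcal I_hz\|_\infty\le1+Ch^{\ell+1}$. Hence
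$$(u_h,\eta)\le(1+Ch^{\ell+1})\mathrm{TV}_h(u_h).$$
Since $\mathrm{TV}_h(u_h)\le R^2/(2\alpha)$, identity (4.5) for $E_h$ completes the proof. □

## 5 Examples

The following examples describe the scope of the theorems. We report no numerical experiments.

**Example 5.1 (Gaussian deblurring).** The two planar test problems of [30] use a Gaussian kernel on a square and on a disc. After translation and scaling, (A) and (D′) hold. The operator is injective. Indeed, if $Av=0$ in $\Omega$, then the analytic convolution vanishes everywhere, and taking Fourier transforms gives $v=0$. Theorems 3.1 and 4.1–4.4 therefore apply for every blur width, every $\alpha>0$ and every noisy datum $g\in L^2(\Omega)$.

**Example 5.2 (Finitely many measurements).** Let $H=\mathbb R^m$, and let the measurements be samples of a Gaussian blur, or Fourier coefficients including the mean. Then (A) holds, so Theorems 4.1 and 4.2 apply under (D′), even if the minimizer is not unique. The proofs of Theorems 4.3 and 4.4 use injectivity only on the cellwise constant functions, and remain valid whenever that weaker property holds.

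## 6 Conclusions

For an analytic kernel that does not annihilate constants, the jumps of a TV-regularized solution do not restrict a convex discretization to low order. On the square and on analytic domains of dimension two to seven, the dual problem has a uniformly analytic solution. On the square and on balls of these dimensions, this gives exponential convergence of the energy and the fitted data, at polylogarithmic cost once the Galerkin data are given. For injective operators, the minimizer and its edges are also recovered exponentially, with data-dependent constants and without strong monotonicity of $A^*A$.

Several questions remain. The proof gives no explicit dependence of the constants on the blur width or on $\alpha$. It does not cover dimensions above seven or boxes of dimension at least three. The complexity bound relies on the ellipsoid method, and the practical performance of interior-point or linearized primal-dual solvers for (2.2) remains to be studied.
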